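\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\R}{\mathbb{R}}

\title{An Exact Stability Condition for Randomized Greedy Sensor Scheduling in Kalman Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fusion center that can query only $k$ of $n$ sensors may choose them by a randomized greedy algorithm, which repeatedly samples $s$ candidates and keeps the one that most reduces the mean square error (MSE) of the Kalman filter. The known guarantees for this algorithm concern one time step. We ask whether the error stays bounded when it is run indefinitely. We assume positive definite process noise, and system matrices that are constant or, more generally, independent over time with finitely many distributions and bounded transition matrices. We prove that the expected MSE is bounded if and only if it is bounded for the filter that reads every sampled candidate. For time-invariant systems, we give an eigenvector test that is necessary and sufficient for the boundedness of each moment of the MSE. It follows that classical greedy selection keeps the error bounded on every detectable time-invariant system, even with one sensor per step. On such systems the randomized algorithm has bounded expected error once $ks>2n\log M$, where $M$ is the product of the moduli of the unstable eigenvalues. An example shows that the equivalence fails for general time-varying systems.
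\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{ensor} networks often produce more measurements than their fusion center can collect. When the network monitors a linear dynamical system, the center must decide at each time step which few sensors to pass to its Kalman filter. This combinatorial problem is commonly approached by convex relaxation \cite{joshi} or by greedy selection \cite{shamaiah}. To lower the cost of the latter, Hashemi et al.\ \cite{hashemi,hashemi2} adapted the stochastic greedy method of \cite{lazier} to the mean square error (MSE) objective. Their algorithm selects $k$ of $n$ sensors in $k$ rounds and examines only $s=\frac nk\log(1/\epsilon)$ random candidates per round. Given the prediction covariance $P_t$, it satisfies
\begin{equation}\label{eq:onestep}
\E[\MSE_t]\le\alpha\,\MSE_o+(1-\alpha)\Tr(P_t),
\end{equation}
where $\MSE_o$ is the least error attainable in that step, $\alpha=1-e^{-1/c}-\epsilon/c$, and $c\ge1$ bounds the element-wise curvature of the objective.

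Both terms on the right of \eqref{eq:onestep} are computed from a covariance that the algorithm itself has produced, and the curvature bound of \cite{hashemi} deteriorates as this covariance grows. For unstable dynamics, a basic question is therefore left open: \emph{for which sample sizes does the error remain bounded?} Two things could go wrong. First, the samples may miss the sensors that observe an unstable mode for a long time. Second, the greedy rule may examine such a sensor and pass it over. Another sensor can offer a larger immediate reduction of the MSE while carrying too little information to stop its growth.

The first effect is well understood when the measurements are chosen by an external random process. Sinopoli et al.\ \cite{sinopoli} found a critical loss rate for intermittent observations, and Mo and Sinopoli \cite{mo} studied the tail of the resulting error. Park and Sahai \cite{park} expressed the critical rate for a scalar output through cycles of eigenvalues. Marelli et al.\ \cite{marelli} gave a necessary and a sufficient stability condition for general random measurement equations. Covariance bounds for sensors drawn from a fixed distribution appear in \cite{gupta,calle}. These works do not cover a selection rule that is driven by the covariance. For such rules, Jawaid and Smith \cite{jawaid} characterized when some schedule with bounded error exists, and constructed one by modifying the greedy algorithm so that detectability is enforced. They also showed that common multi-step objectives are not submodular \cite{jawaid2}. When one sensor set is chosen for all time, greedy selection can be arbitrarily poor \cite{ye}. We know of no boundedness theorem for the unmodified MSE-greedy scheduler on general detectable systems, even without sampling.

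In this paper we show that the second effect never causes instability, provided that the process noise is positive definite and the system matrices satisfy Assumption~\ref{as:main} below. That assumption covers time-invariant and periodic systems, and also the Gaussian and Bernoulli measurement vectors of \cite{hashemi} with a constant transition matrix. Under it, the scheduled filter, which reads $k$ sensors, is mean-square stable exactly when the filter that reads all of the up to $ks$ sampled sensors is. No curvature condition is needed. The main step is to prove that no schedule can remove a fixed fraction of a very large MSE at a positive fraction of the time steps. For time-invariant systems we then determine exactly which moments of the MSE are bounded. The test has the eigenvalue-cycle form known from \cite{park,marelli}; what is new is that it governs the greedy feedback loop. Finally, we give a time-varying system outside Assumption~\ref{as:main} on which the second effect does make greedy scheduling diverge. Our results concern boundedness and tail exponents, and they give no approximation ratio for the long-run MSE.

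Section~\ref{sec:model} describes the model and the algorithm. Section~\ref{sec:stab} proves the equivalence, and Section~\ref{sec:lti} treats time-invariant systems. Section~\ref{sec:ex} contains examples and Section~\ref{sec:concl} concludes. The auxiliary results are proved in the appendices.

Throughout, $[n]=\{1,\dots,n\}$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. We write $\preceq$ for the semidefinite order and $\rho(A)$ for the spectral radius. Logarithms are natural.

\section{System Model and Problem Formulation}\label{sec:model}
We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=A_tx_t+w_t,\qquad y_t=H_tx_t+\nu_t,
\end{equation}
with $x_t\in\R^m$ and $y_t\in\R^n$. The $j$th row of $H_t$ is $h_{t,j}^\top$. The variables $x_0\sim\mathcal N(0,P_0)$, $w_t\sim\mathcal N(0,Q)$ and $\nu_t\sim\mathcal N(0,\sigma^2I)$ are mutually independent, with $P_0\succeq0$, $Q\succ0$ and $\sigma>0$. The system matrices are independent of these variables and are known to the fusion center at time $t$.

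\begin{assumption}\label{as:main}
The pairs $(A_t,H_t)$, $t\ge0$, are independent and have only finitely many distinct distributions. Moreover, $\|A_t\|\le b$ for some constant $b\ge1$.
\end{assumption}

This holds for every deterministic sequence with finitely many values, and for every i.i.d.\ sequence with bounded $A_t$. It implies that the pairs in a window of given length have finitely many possible joint distributions. Hence, if $\Gamma_u$ is a fixed real-valued Borel function of $(A_t,H_t)_{u\le t\le u+\ell}$, then
\begin{equation}\label{eq:tight}
\lim_{\gamma\to\infty}\ \sup_{u\ge0}\ \Pr\{\Gamma_u>\gamma\}=0.
\end{equation}

Suppose that the set $S_t\subseteq[n]$ is read at time $t$, and let $H$ consist of the corresponding rows of $H_t$. The filtered and predicted covariances obey
\begin{equation}\label{eq:ric}
\begin{aligned}
P_{t|t}&=P_t-P_tH^\top(\sigma^2I+HP_tH^\top)^{-1}HP_t,\\
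P_{t+1}&=A_tP_{t|t}A_t^\top+Q.
\end{aligned}
\end{equation}
Put
\[
\tau_t=\Tr(P_t),\quad \MSE_t=\Tr(P_{t|t}),\quad \Delta_t=\tau_t-\MSE_t.
\]
The gain $\Delta_t$ is the objective $f(S_t)$ of \cite{hashemi}. From \eqref{eq:ric},
\begin{equation}\label{eq:equiv}
\MSE_t\le\tau_t,\qquad \tau_{t+1}\le b^2\MSE_t+\Tr(Q),
\end{equation}
and, with $D_\ell=\ell b^{2\ell}\Tr(Q)$,
\begin{equation}\label{eq:growth}
\tau_t\le b^{2\ell}\tau_u+D_\ell\qquad(u\le t\le u+\ell).
\end{equation}

\begin{algorithm}[t]
\caption{Randomized greedy scheduling at time $t$ \cite{hashemi}}
\label{alg:rg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $P_t$, $H_t$, and integers $k,s\in[n]$.
\STATE Set $P=P_t$ and $S_t=U_t=\emptyset$.
\FOR{$i=0,\dots,k-1$}
\STATE Draw a uniformly random set $R\subseteq[n]\setminus S_t$ of size $s_i=\min\{s,n-i\}$, and add its elements to $U_t$.
\STATE Let $j\in R$ maximize $\|Ph_{t,j}\|^2/(\sigma^2+h_{t,j}^\top Ph_{t,j})$, with ties going to the smallest index. Add $j$ to $S_t$.
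\STATE $P\leftarrow P-Ph_{t,j}h_{t,j}^\top P/(\sigma^2+h_{t,j}^\top Ph_{t,j})$.
\ENDFOR
\RETURN $S_t$ and $P_{t|t}=P$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:rg} is run at every time step, with fresh randomness. We write $\epsilon=e^{-ks/n}$, in agreement with \cite{hashemi}. The case $s=n$ is the classical greedy algorithm. The set $U_t$ records all sensors sampled at time $t$ and is used only in the analysis. The \emph{reference filter} is the Kalman filter that reads all of $U_t$ at each time $t$.

\begin{definition}
For $\theta>0$, a filter is $\theta$-stable if $\sup_t\E[\MSE_t^\theta]<\infty$, where the expectation is over the samples and the system matrices. It is mean-square stable if it is $1$-stable.
\end{definition}

By \eqref{eq:equiv}, $\MSE_t$ may be replaced by $\tau_t$ in this definition. Although each sample depends on the earlier selections, the law of $U_t$ does not.

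\begin{proposition}\label{prop:U}
The sets $U_t$ are i.i.d.\ and independent of the system matrices. For $F\subseteq[n]$ with $|F|=N$, the probability that $U_t\cap F=\emptyset$ is
\begin{equation}\label{eq:q}
q(N)=\prod_{i=0}^{k-1}\binom{n-i-N}{s_i}\Big/\binom{n-i}{s_i}\ \le\ \epsilon^N,
\end{equation}
where $\binom{a}{c}=0$ if $a<c$.
\end{proposition}
\begin{proof}
Given in Appendix~\ref{ap:U}.
\end{proof}

\section{Stability of Randomized Greedy Scheduling}\label{sec:stab}
This section compares Algorithm~\ref{alg:rg} with the reference filter. The comparison goes through a quantity that depends only on the samples and the system matrices. Let $\Phi(t,u)=A_{t-1}\cdots A_u$, with $\Phi(u,u)=I$.

\begin{definition}
For a sequence of sensor sets $S=(S_t)$, let $O_S(u,t)$ be the matrix with rows $h_{t',j}^\top\Phi(t',u)$, where $u\le t'<t$ and $j\in S_{t'}$. Let $W_S(u,t)\subseteq\R^m$ be its kernel, with $W_S(t,t)=\R^m$. The hidden growth over $[u,t)$ is
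\[
G(u,t)=\max\{\|\Phi(t,u)v\|^2: v\in W_U(u,t),\ \|v\|\le1\}.
\]
\end{definition}

Thus $G(u,t)$ is the largest amplification of a state that no sampled sensor sees. If $v\in W_U(u,t)$ and $u\le t'\le t$, then $v\in W_U(u,t')$ and $\Phi(t',u)v\in W_U(t',t)$. Therefore
\begin{equation}\label{eq:submult}
G(u,t)\le G(u,t')\,G(t',t).
\end{equation}
Under Assumption~\ref{as:main}, Proposition~\ref{prop:U} shows that the hidden growths over disjoint intervals are independent.

We need three lemmas. The first says that hidden growth always appears in the error. The second says that any further growth under Algorithm~\ref{alg:rg} must be accompanied by large gains. The third says that large gains are rare.

\begin{lemma}\label{lem:lower}
Let $\omega=\lambda_{\min}(Q)$. A filter that reads a subset of $U_{t'}$ at each time $t'$ satisfies $\tau_t\ge\omega\sum_{u=1}^tG(u,t)$.
\end{lemma}
\begin{proof}
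Given in Appendix~\ref{ap:lower}.
\end{proof}

\begin{lemma}\label{lem:block}
Fix $\ell\ge1$. Under Algorithm~\ref{alg:rg}, for every $u\ge0$,
\[
\tau_{u+\ell}\le2G(u,u+\ell)\,\tau_u+\Gamma_u\Big(1+\sum_{t=u}^{u+\ell-1}\Delta_t\Big),
\]
where $\Gamma_u$ is a fixed real-valued Borel function of $(A_t,H_t)_{u\le t<u+\ell}$.
\end{lemma}
\begin{proof}
Given in Appendix~\ref{ap:block}.
\end{proof}

\begin{lemma}\label{lem:rare}
Let Assumption~\ref{as:main} hold. For all $\kappa,\eta>0$ there is a constant $\Lambda\ge1$ with the following property. For every possibly random sequence of nonempty sets $S_t$, every $P_0$, and all $0\le t_1\le t_2$,
\[
\E\exp\Big(\kappa\sum_{t=t_1}^{t_2-1}\frac{\Delta_t}{\tau_t+\Lambda}\Big)\le e^{\kappa\Lambda+\eta(t_2-t_1)}.
\]
\end{lemma}
\begin{proof}
Given in Appendix~\ref{ap:rare}.
\end{proof}

The idea behind Lemma~\ref{lem:rare} is that a very large error has an old origin, so a large relative gain conveys information about an old state. Process noise limits this information unless the schedule keeps observing new directions, and there are only $m$ directions.

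\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, and let $k,s\in[n]$ and $\theta>0$. Consider the following statements.
\begin{enumerate}
\item[(a)] The filter scheduled by Algorithm~\ref{alg:rg} is $\theta$-stable.
\item[(b)] The reference filter is $\theta$-stable.
\item[(c)] $\inf_{\ell\ge1}\sup_{u\ge0}\E[G(u,u+\ell)^\theta]=0$.
\end{enumerate}
Then (c) implies (a), and (a) implies (b). If $\theta\ge1$, the three statements are equivalent.
\end{theorem}

\begin{proof}
Since $S_t\subseteq U_t$ and additional measurements can only decrease the error covariance, (a) implies (b).

Next, assume (b) with $\theta\ge1$. We pass from summability to decay by the classical argument associated with Datko \cite{datko}. Put $g(u,t)=\E[G(u,t)^\theta]$. By Lemma~\ref{lem:lower}, there is a constant $C_0$ such that $\sum_{u=1}^tg(u,t)\le C_0$ for all $t$. In particular, each term is at most $C_0$. For $1\le u<t$, \eqref{eq:submult} and independence give
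\[
(t-u)\,g(u,t)\le\sum_{t'=u+1}^tg(u,t')\,g(t',t)\le C_0^2.
\]
Also $g(0,t)\le b^{2\theta}g(1,t)$, so (c) follows.

It remains to derive (a) from (c) for every $\theta>0$. Choose $\ell$, then $\gamma\ge D_\ell$, and then $\delta\in(0,1]$, so that the variables
\[
\Xi_i=2G(i\ell,(i+1)\ell)+2b^{2\ell}\,\mathbf 1\{\Gamma_{i\ell}>\gamma\}+\delta
\]
satisfy $\E[\Xi_i^\theta]\le1/8$ for all $i\ge0$. This is possible by (c) and \eqref{eq:tight}. The $\Xi_i$ are independent and lie in $[\delta,4b^{2\ell}+1]$. Applying Lemma~\ref{lem:block} when $\Gamma_{i\ell}\le\gamma$, and \eqref{eq:growth} otherwise, we get
\begin{equation}\label{eq:step}
\tau_{(i+1)\ell}\le(\Xi_i-\delta)\tau_{i\ell}+\gamma\Big(1+\sum_{t=i\ell}^{(i+1)\ell-1}\Delta_t\Big).
\end{equation}

Choose $\chi\in(1,2]$ with $(4b^{2\ell}+1)^{(\chi-1)\theta}\le2$, so that $\E[\Xi_i^{\chi\theta}]\le1/4$. Let $\chi'=\chi/(\chi-1)$ and $C=\gamma(b^{2\ell}+D_\ell)$. Take $\Lambda$ from Lemma~\ref{lem:rare} with
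\[
\kappa=\chi'\theta C/\delta,\qquad \eta=\ell^{-1}\log(3/2),
\]
and define
\[
X_i=\tau_{i\ell}+\Lambda,\qquad \varrho_i=\sum_{t=i\ell}^{(i+1)\ell-1}\frac{\Delta_t}{\tau_t+\Lambda}.
\]
By \eqref{eq:growth} and $\Lambda\ge1$, every $t$ in this sum satisfies $\tau_t+\Lambda\le(b^{2\ell}+D_\ell)X_i$. Hence \eqref{eq:step} and $\Xi_i\ge\delta$ give
\begin{align*}
X_{i+1}&\le(\Xi_i-\delta+C\varrho_i)X_i+\gamma+\Lambda\\
&\le\Xi_ie^{C\varrho_i/\delta}X_i+\gamma+\Lambda.
\end{align*}
Iterating, we obtain for every $L\ge0$
\begin{equation}\label{eq:unroll}
X_L\le\max\{X_0,\gamma+\Lambda\}\sum_{j=0}^LT_j,
\end{equation}
where $T_j=\prod_{i=L-j}^{L-1}\Xi_ie^{C\varrho_i/\delta}$ and $T_0=1$. H\"older's inequality, the independence of the $\Xi_i$, and Lemma~\ref{lem:rare} yield
\[
\E[T_j^\theta]\le4^{-j/\chi}\big(e^{\kappa\Lambda}(3/2)^j\big)^{1/\chi'}\le e^{\kappa\Lambda}(3/4)^j.
\]
In \eqref{eq:unroll}, use Minkowski's inequality if $\theta\ge1$ and the subadditivity of $x\mapsto x^\theta$ if $\theta<1$. This gives $\sup_L\E[X_L^\theta]<\infty$. The times between multiples of $\ell$ are covered by \eqref{eq:growth}, and (a) follows.
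\end{proof}

For the Gaussian measurement vectors of \cite{hashemi}, Theorem~\ref{thm:main} places no restriction on the sample size.

\begin{corollary}\label{cor:gauss}
Let Assumption~\ref{as:main} hold, and suppose that each $h_{t,j}$ has a density on $\R^m$. Then the filter scheduled by Algorithm~\ref{alg:rg} is $\theta$-stable for all $k,s\in[n]$ and all $\theta>0$.
\end{corollary}
\begin{proof}
Fix $u$ and let $V_t=\Phi(t,u)W_U(u,t)$. The space $V_{t+1}$ is the image under $A_t$ of the vectors in $V_t$ that are orthogonal to all sensors in $U_t$. The pair $(V_t,U_t)$ is independent of $H_t$, and $U_t\ne\emptyset$. So almost surely $\dim V_{t+1}\le\max\{\dim V_t-1,0\}$. Hence $G(u,u+m)=0$ almost surely, and (c) holds.
\end{proof}

\textit{Remark 1:} The greedy choice enters the proof of Lemma~\ref{lem:block} only through the inequality \eqref{eq:seen}. Consider any rule that selects sensors from $P_t$ and $H_t$ and attains at least a fixed fraction $c_0>0$ of the best single-sensor gain. It satisfies \eqref{eq:seen} for all $j\in[n]$, with $1/c_0$ in place of $2$. Theorem~\ref{thm:main} therefore holds for it with $U_t=[n]$. This includes the rule that minimizes $\MSE_t$ exactly over all sets of $k$ sensors.

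\section{Critical Sample Size for\\Time-Invariant Systems}\label{sec:lti}
In this section $A_t=A$ and $H_t=H$, with rows $h_j^\top$. Following the treatment of eigenvalue cycles in \cite{park}, fix an integer $p\ge1$ such that $(a/a')^p=1$ whenever $a,a'$ are nonzero eigenvalues of $A$ whose ratio is a root of unity. Then no ratio of two distinct nonzero eigenvalues of $A^p$ is a root of unity. For a generic $A$ one can take $p=1$.

For $v\in\mathbb C^m$, let $N(v)$ be the number of sensors $j$ with $h_j^\top v\ne0$, and put
\begin{equation}\label{eq:qv}
q_v=\prod_{r=0}^{p-1}q\big(N(A^rv)\big).
\end{equation}
This is the probability that no sampled sensor sees the trajectory of $v$ during $p$ consecutive steps. We need a standard consequence of Szemer\'edi's theorem for the zeros of linear recurrences.

\begin{lemma}\label{lem:zeros}
For every $\delta>0$ there is an $L_0$ such that the following holds for all $L\ge L_0$ and $g,v\in\R^m$. If $g^\top A^{pi}v=0$ for at least $\delta L$ indices $0\le i<L$, then $g^\top A^{pi}v=0$ for all $i\ge m$.
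\end{lemma}
\begin{proof}
Given in Appendix~\ref{ap:zeros}.
\end{proof}

\begin{theorem}\label{thm:lti}
Let the system be time invariant, and let $k,s\in[n]$ and $\theta>0$. The filter scheduled by Algorithm~\ref{alg:rg} is $\theta$-stable if and only if
\begin{equation}\label{eq:test}
|\mu|^{2\theta}q_v<1
\end{equation}
for every complex eigenpair $(\mu,v)$ of $A^p$. The same criterion holds for the reference filter.
\end{theorem}

\begin{proof}
Suppose first that \eqref{eq:test} fails for a pair $(\mu,v)$, so that $|\mu|\ge1$. Fix $t\ge1$ and put $L_t=\lfloor(t-1)/p\rfloor$. For $1\le L\le L_t$, let $E_L$ be the event that $h_j^\top A^iv=0$ for all $0\le i<pL$ and all $j\in U_{t-pL+i}$. The number $N(A^iv)$ has period $p$ in $i$, so $\Pr\{E_L\}=q_v^L$.

On $E_L$, the real and imaginary parts of $v$ lie in $W_U(t-pL,t)$, and hence $G(t-pL,t)\ge|\mu|^{2L}$. By Lemma~\ref{lem:lower}, both filters satisfy
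\begin{equation}\label{eq:low}
\tau_t\ge\omega\sum_{L=1}^{L_t}|\mu|^{2L}\,\mathbf 1_{E_L}.
\end{equation}
If $|\mu|=1$, then $q_v=1$ and $\tau_t\ge\omega L_t\to\infty$. If $|\mu|>1$, we compare a geometric sum with its largest term:
\[
\tau_t^\theta\ge\omega^\theta(1-|\mu|^{-2\theta})\sum_{L=1}^{L_t}|\mu|^{2\theta L}\,\mathbf 1_{E_L}.
\]
Each term of the sum has expectation at least one, so $\E[\tau_t^\theta]\to\infty$.

Conversely, assume \eqref{eq:test}. The law of $G(u,u+\ell)$ does not depend on $u$. By Theorem~\ref{thm:main}, it suffices to prove that $\E[G(0,pL)^\theta]\to0$ as $L\to\infty$. For each set $\mathcal F\subseteq\{0,\dots,p-1\}\times[n]$, let
\[
V_{\mathcal F}=\{v\in\mathbb C^m: h_j^\top A^{r+pi}v=0\ \ \forall (r,j)\in\mathcal F,\ i\ge m\}.
\]
This space is invariant under $A^p$. Call $\mathcal F$ \emph{active} if $A^p$ has a nonzero eigenvalue on it. For an active $\mathcal F$, choose an eigenpair $(\mu_{\mathcal F},v_{\mathcal F})$ of largest modulus on $V_{\mathcal F}$. Then
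\begin{equation}\label{eq:blind}
h_j^\top A^rv_{\mathcal F}=0\qquad\text{for all }(r,j)\in\mathcal F.
\end{equation}
There are finitely many sets $\mathcal F$. By \eqref{eq:test}, we can therefore choose $z\in(0,1)$ and then $\delta>0$ so small that
\begin{equation}\label{eq:z}
|\mu_{\mathcal F}|^{2\theta}z^{-pn\delta}\prod_{r=0}^{p-1}\big(q(N(A^rv_{\mathcal F}))+z\big)\le1-\delta
\end{equation}
for every active $\mathcal F$.

Let $\widehat{\mathcal F}$ be the random set of pairs $(r,j)$ such that $j\in U_{r+pi}$ for at least $\delta L$ indices $0\le i<L$. For large $L$, Lemma~\ref{lem:zeros} gives $W_U(0,pL)\subseteq V_{\widehat{\mathcal F}}$. Hence $G(0,pL)=0$ if $\widehat{\mathcal F}$ is not active. If it is active, the Jordan form gives
\begin{equation}\label{eq:jordan}
G(0,pL)\le C_1L^{2m}|\mu_{\widehat{\mathcal F}}|^{2L}
\end{equation}
with a constant $C_1$.

Fix an active $\mathcal F$. Let $Z$ count the times $t<pL$ at which some $j\in U_t$ has $h_j^\top A^tv_{\mathcal F}\ne0$. If $\widehat{\mathcal F}=\mathcal F$, then by \eqref{eq:blind} only pairs outside $\widehat{\mathcal F}$ contribute to $Z$, so $Z\le pn\delta L$. Markov's inequality and Proposition~\ref{prop:U} give
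\begin{align*}
\Pr\{\widehat{\mathcal F}=\mathcal F\}&\le z^{-pn\delta L}\E[z^Z]\\
&\le z^{-pn\delta L}\prod_{r=0}^{p-1}\big(q(N(A^rv_{\mathcal F}))+z\big)^L.
\end{align*}
Combining this with \eqref{eq:z} and \eqref{eq:jordan}, we find
\[
\E[G(0,pL)^\theta]\le2^{pn}C_1^\theta L^{2m\theta}(1-\delta)^L\to0.\qedhere
\]
\end{proof}

Recall that $(A,H)$ is detectable if $Hv\ne0$ for every eigenvector $v$ of $A$ whose eigenvalue has modulus at least one. Define $M(A)=\prod_i\max\{1,|a_i|\}$, where $a_1,\dots,a_m$ are the eigenvalues of $A$ with multiplicity.

\begin{corollary}\label{cor:rule}
Let the system be time invariant, and let $k\in[n]$.
\begin{enumerate}
\item The classical greedy algorithm ($s=n$) has $\sup_t\MSE_t<\infty$ if and only if $(A,H)$ is detectable.
\item If $(A,H)$ is detectable, Algorithm~\ref{alg:rg} gives a mean-square stable filter whenever $\epsilon<M(A)^{-2}$, that is, whenever $ks>2n\log M(A)$. If one can take $p=1$, the condition $\epsilon\rho(A)^2<1$ suffices.
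\end{enumerate}
\end{corollary}

\begin{proof}
An undetectable mode gives an eigenpair of $A^p$ with $|\mu|\ge1$ and $q_v=1$, which violates \eqref{eq:test}. So let $(A,H)$ be detectable. Only eigenpairs of $A^p$ with $|\mu|\ge1$ need to be checked.

For such a pair, let $d$ be the dimension of the span of $v,Av,A^2v,\dots$. All eigenvalues of $A$ on this space have modulus $|\mu|^{1/p}$, so $|\mu|^{d/p}\le M(A)$. Any $d$ consecutive vectors $A^rv$ span the space. By detectability, at least one of them has $N(A^rv)\ge1$. Periodicity then gives
\begin{equation}\label{eq:count}
\sum_{r=0}^{p-1}N(A^rv)\ge p/d.
\end{equation}
If $s=n$, then $q(N)=0$ for $N\ge1$, so $q_v=0$. Nothing is random in this case, and the first claim follows. In general, \eqref{eq:q} and \eqref{eq:count} give $|\mu|^2q_v\le(M(A)^2\epsilon)^{p/d}$. If $p=1$, they give $|\mu|^2q_v\le\rho(A)^2\epsilon$.
\end{proof}

Theorem~\ref{thm:lti} also determines the tail of the error.

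\begin{corollary}\label{cor:tail}
Let the system be time invariant and detectable, and let
\[
\theta^*=\min\frac{\log(1/q_v)}{2\log|\mu|}\in(0,\infty],
\]
where the minimum is over the eigenpairs of $A^p$ with $|\mu|>1$, and $\min\emptyset=\infty$. The filter scheduled by Algorithm~\ref{alg:rg} is $\theta$-stable exactly when $\theta<\theta^*$. If $\theta^*<\infty$, then
\[
\lim_{x\to\infty}\frac{\log\sup_t\Pr\{\MSE_t>x\}}{\log x}=-\theta^*.
\]
\end{corollary}

\begin{proof}
The pair $(|\mu|,q_v)$ takes finitely many values, and \eqref{eq:count} shows that $q_v<1$ whenever $|\mu|\ge1$. The first claim thus follows from Theorem~\ref{thm:lti}. Markov's inequality then gives the upper bound on the tail. For a minimizing eigenpair and $t>pL$, \eqref{eq:low} gives $\Pr\{\tau_t\ge\omega|\mu|^{2L}\}\ge q_v^L$. Together with \eqref{eq:equiv}, this yields the lower bound.
\end{proof}

\section{Examples}\label{sec:ex}
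We illustrate the results with three systems that can be analyzed exactly.

\textit{Example 1 (redundancy):} Let $A=aI$ with $a>1$, and let $H$ have rank $m$. Then $p=1$ and every nonzero vector is an eigenvector. Let $d_H=\min_{v\ne0}N(v)$ be the least number of sensors whose removal lowers the rank of $H$. By Theorem~\ref{thm:lti}, the filter is mean-square stable if and only if $a^2q(d_H)<1$. In particular, $a^2\epsilon^{d_H}<1$ suffices, even when $k$ is much smaller than $m$.

\textit{Example 2 (sharpness of the sample size):} Let $A$ be $a>1$ times the cyclic shift on $\R^m$. Let $h_1$ be the first coordinate vector, and let the other sensors be zero. We take $p=m$, so that $A^p=a^mI$ and $M(A)=a^m$. A vector $v$ is seen in as many of the $m$ phases as it has nonzero entries. Mean-square stability is therefore equivalent to
\[
M(A)^2q(1)<1,\qquad q(1)=\prod_{i=0}^{k-1}\Big(1-\frac{s_i}{n-i}\Big).
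\]
If $k/n\to0$ and $s/n\to0$ with $ks/n$ fixed, then $q(1)\to\epsilon$. So the constant $2$ in Corollary~\ref{cor:rule} cannot be lowered, and $M(A)$ cannot in general be replaced by $\rho(A)$.

Now take the sizes $m=50$, $n=400$, $k=55$ and $s=50$ used in \cite{hashemi}, for which $\epsilon\approx0.001$. With $a=1.1$,
\[
M(A)^2q(1)\ge1.1^{100}(296/346)^{55}>1.
\]
The algorithm makes an optimal selection with probability above $0.998$ at each step, yet its expected MSE diverges.

\textit{Example 3 (failure without Assumption~\ref{as:main}):} Let $m=2$, $n=s=3$, $k=1$, $\sigma=1$, and
\[
A=\begin{pmatrix}0&2\\2&0\end{pmatrix},\qquad Q=P_0=\begin{pmatrix}3&0\\0&1\end{pmatrix}.
\]
Put $c_t=4(4/3)^t-3$, so that $c_0=1$ and $c_{t+1}=\frac43c_t+1$. The sensors are
\[
h_1=\begin{pmatrix}1\\1\end{pmatrix},\quad h_2=\begin{pmatrix}1\\-1\end{pmatrix},\quad h_{t,3}=\sqrt{\frac{8}{3c_t}}\begin{pmatrix}1\\0\end{pmatrix}.
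\]
The reference filter has $P_{t|t}\preceq I/2$. Reading the first two sensors alternately also keeps the error bounded, because $h_1$ and $h_2$ are eigenvectors of the symmetric matrix $A$.

Suppose that $P_t=c_tQ$. Each of the first two sensors has gain $10c_t^2/(1+4c_t)<5c_t/2$, while the third has gain $8c_t/3$. The greedy rule reads the third. This gives $P_{t|t}=c_t\,\mathrm{diag}(1/3,1)$ and $P_{t+1}=c_{t+1}Q$. By induction, $\MSE_t=4c_t/3$ grows exponentially.

Thus the finiteness condition in Assumption~\ref{as:main} cannot be dropped, even when $A_t$ is constant and $H_t$ converges exponentially fast.

\section{Conclusion}\label{sec:concl}
We studied randomized greedy sensor scheduling over an infinite horizon, with positive definite process noise. Under Assumption~\ref{as:main}, its mean-square stability is decided by the samples alone: discarding all but $k$ of the sampled sensors greedily does not affect it. For time-invariant systems we found the exact range of bounded moments, and we showed that classical greedy selection has bounded error whenever the system is detectable.

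The constants in our upper bounds depend on the system and may be very large. It would be useful to obtain explicit bounds for time-invariant systems, and to decide whether the equivalence survives singular process noise.

\appendices
\renewcommand{\thesection}{\Roman{section}}

\section{Proof of Proposition~\ref{prop:U}}\label{ap:U}
Condition on all system matrices and on all samples drawn before time $t$. If the first $i$ samples at time $t$ miss $F$, then so do the $i$ selected sensors. The next sample is then uniform in a pool of $n-i$ sensors that contains $F$. It misses $F$ with the probability given by the $i$th factor in \eqref{eq:q}. So the conditional probability of $U_t\cap F=\emptyset$ is $q(|F|)$.

By inclusion--exclusion, these numbers determine the conditional law of $U_t$. That law does not depend on the conditioning, which proves the independence claims.

Finally, for $N\ge1$ each factor in \eqref{eq:q} is either zero or has $s_i=s$ and equals
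\[
\prod_{l=0}^{s-1}\Big(1-\frac{N}{n-i-l}\Big)\le e^{-Ns/n}.
\]

\section{Proof of Lemma~\ref{lem:lower}}\label{ap:lower}
Fix the system matrices and the sensor sets. Then $P_t$ in \eqref{eq:ric} is the conditional covariance of $x_t$ given the vector $Y_t$ of all measurements read before time $t$.

For $1\le u\le t$, choose $v_u\in W_U(u,t)$ with $\|v_u\|\le1$ that attains $G(u,t)$. Since $Q\succeq\omega v_uv_u^\top$, we may write
\[
w_{u-1}=\sqrt\omega\,\xi_uv_u+w'_{u-1},
\]
where the $\xi_u$ are standard Gaussians independent of each other and of all remaining variables. By the definition of $W_U(u,t)$, no $\xi_u$ contributes to $Y_t$. Hence
\[
x_t=\sqrt\omega\sum_{u=1}^t\xi_u\Phi(t,u)v_u+x'_t,
\]
where the sum is independent of $(x'_t,Y_t)$. Therefore $P_t$ dominates the covariance of the first term. Taking traces proves the lemma.

\section{Proof of Lemma~\ref{lem:block}}\label{ap:block}
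We first show that
\begin{equation}\label{eq:seen}
h_{t,j}^\top P_th_{t,j}\le\sigma^2+2\|h_{t,j}\|^2\Delta_t\qquad(j\in U_t).
\end{equation}
Write $h=h_{t,j}$, and let $P$ be the covariance in a round in which $j$ is sampled. The gain of $j$ in that round is at most the gain of the selected sensor, which is at most $\Delta_t$. With $x=h^\top Ph$, the Cauchy--Schwarz inequality gives
\[
\|h\|^2\Delta_t\ge\frac{\|h\|^2\|Ph\|^2}{\sigma^2+x}\ge\frac{x^2}{\sigma^2+x}\ge x-\sigma^2.
\]
Moreover, $P_t-P$ is positive semidefinite with trace at most $\Delta_t$. So $h^\top P_th\le x+\|h\|^2\Delta_t$, which proves \eqref{eq:seen}.

Let $\bar\Delta=\sum_{t=u}^{u+\ell-1}\Delta_t$, and let $\beta$ be the largest value of $\|h_{t,j}\|$ over $u\le t<u+\ell$ and $j\in[n]$. Iterating
\[
P_{t+1}\succeq A_tP_tA_t^\top-A_t(P_t-P_{t|t})A_t^\top
\]
gives, for $u\le t<u+\ell$,
\[
\Phi(t,u)P_u\Phi(t,u)^\top\preceq P_t+b^{2\ell}\bar\Delta I.
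\]
The matrix $O=O_U(u,u+\ell)$ has at most $n\ell$ rows. With \eqref{eq:seen}, we obtain
\[
\Tr(OP_uO^\top)\le K(1+\bar\Delta),
\]
where $K=n\ell\big(\sigma^2+\beta^2(2+b^{2\ell})\big)$.

Let $\Pi$ be the orthogonal projection onto $\ker O$. Let $\varsigma>0$ be the least of $1$ and all positive eigenvalues of $O^\top O$, taken over the finitely many possible values of $U_u,\dots,U_{u+\ell-1}$. Then $O^\top O\succeq\varsigma(I-\Pi)$, so
\[
\|(I-\Pi)P_u^{1/2}\|_F^2\le K(1+\bar\Delta)/\varsigma.
\]
For $\Phi=\Phi(u+\ell,u)$ we have $\|\Phi\Pi\|^2=G(u,u+\ell)$. Consequently,
\begin{align*}
\tau_{u+\ell}&\le\|\Phi P_u^{1/2}\|_F^2+D_\ell\\
&\le2G(u,u+\ell)\tau_u+2b^{2\ell}K(1+\bar\Delta)/\varsigma+D_\ell.
\end{align*}
The lemma holds with $\Gamma_u=D_\ell+2b^{2\ell}K/\varsigma$.

\section{Proof of Lemma~\ref{lem:rare}}\label{ap:rare}
Write $r_t=\Delta_t/(\tau_t+\Lambda)\in[0,1]$. The proof has two parts. The first is a pathwise bound for a window in which the schedule observes no new direction. The second finds such windows by a pigeonhole argument over scales, as in proofs of regularity lemmas.

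\subsection{A window with no new direction}
We claim that for each $\ell\ge1$ there is a fixed real-valued Borel function $\Psi_u(\ell)$ of $(A_t,H_t)_{u\le t\le u+\ell}$ with the following property. If $\ell'>\ell$, $\Lambda\ge2\ell'D_{\ell'}$, and
\begin{equation}\label{eq:same}
W_S(u,u+\ell)=W_S(u,u+\ell'),
\end{equation}
then
\begin{equation}\label{eq:window}
\sum_{t=u+\ell}^{u+\ell'-1}r_t\le\Psi_u(\ell).
\end{equation}
This is a statement about the recursion \eqref{eq:ric}. We may therefore fix the matrices and the sets, and use the Gaussian model with $Y_t$ as in Appendix~\ref{ap:lower}. Put $t_0=u+\ell$ and $t'=u+\ell'$.

\emph{Step 1: the observed directions have bounded error.}
Let $O=O_S(u,t_0)$ and $V=\Phi(t_0,u)\ker O$. Let $\Pi$ be the orthogonal projection onto $V^\perp$. The matrix $\Pi\Phi(t_0,u)$ vanishes on $\ker O$. It thus equals $KO$, where $K=\Pi\Phi(t_0,u)O^\dagger$ and $O^\dagger$ is the pseudoinverse.

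Let $Y$ be the vector of measurements read during $[u,t_0)$. Then $x_u$ cancels in $\Pi x_{t_0}-KY$, which is a linear function of the noises in $[u,t_0)$ alone. Let $B$ be the largest spectral norm of its covariance over all choices of $S_u,\dots,S_{t_0-1}$. This number depends only on the system matrices in $[u,t_0)$. The conditional mean minimizes the error covariance, so
\begin{equation}\label{eq:B}
\Pi P_{t_0}\Pi\preceq BI.
\end{equation}

\emph{Step 2: later measurements say little about $x_{t_0}$.}
For $t_0\le t\le t'$, let $\Sigma_t$ be the conditional covariance of $x_{t_0}$ given $Y_t$. These matrices decrease in $t$. They are positive definite, because $\Sigma_{t_0}=P_{t_0}\succeq Q$ and the measurements are noisy. Put
\[
\iota_t=\log\det\Sigma_t-\log\det\Sigma_{t+1}\ge0.
\]
The measurements read during $[t_0,t')$ have the form $O'x_{t_0}+\xi$. Here $O'=O_S(t_0,t')$, and $\xi$ is independent of $(x_{t_0},Y_{t_0})$ with a covariance $\Omega\succ0$. Hence
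\[
\Sigma_{t'}^{-1}=P_{t_0}^{-1}+J,\qquad J=O'^\top\Omega^{-1}O'.
\]
By \eqref{eq:same}, $O'$ vanishes on $V$, so $J=\Pi J\Pi$.

The same measurements equal a matrix $T$ applied to the pair $(y_{t_0},x_{t_0+1})$, plus independent later noise. Thus
\[
O'=T\begin{pmatrix}H_{t_0}\\A_{t_0}\end{pmatrix},\qquad \Omega\succeq T\Omega_0T^\top,
\]
where $\Omega_0=\mathrm{diag}(\sigma^2I,Q)$. The second relation says that $\|\Omega^{-1/2}T\Omega_0^{1/2}\|\le1$, and hence $T^\top\Omega^{-1}T\preceq\Omega_0^{-1}$. It follows that $J\preceq J_0I$, where
\[
J_0=\|\sigma^{-2}H_{t_0}^\top H_{t_0}+A_{t_0}^\top Q^{-1}A_{t_0}\|.
\]
Using $J^{1/2}=J^{1/2}\Pi$ and \eqref{eq:B}, we conclude that
\begin{equation}\label{eq:info}
\begin{aligned}
\sum_{t=t_0}^{t'-1}\iota_t&=\log\det(I+J^{1/2}P_{t_0}J^{1/2})\\
&\le m\log(1+J_0B).
\end{aligned}
\end{equation}
This bound does not depend on $\ell'$.

\emph{Step 3: relative gains are controlled by $\iota_t$.}
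Fix $t\in[t_0,t')$, and put $\Phi=\Phi(t,t_0)$ and $D=D_{\ell'}$. Then $x_t=\Phi x_{t_0}+\zeta$ with $\E\|\zeta\|^2\le D$. The maps
\[
z\mapsto\E[z|Y_{t+1}]-\E[z|Y_t],\qquad z\mapsto z-\E[z|Y_t]
\]
are orthogonal projections in $L^2$. Apply the first to $x_t=\Phi x_{t_0}+\zeta$ and the second to $\Phi x_{t_0}=x_t-\zeta$. This gives
\begin{align*}
\Delta_t&\le2\Tr\big(\Phi(\Sigma_t-\Sigma_{t+1})\Phi^\top\big)+2D,\\
\Tr(\Phi\Sigma_t\Phi^\top)&\le2\tau_t+2D.
\end{align*}
Each eigenvalue $\lambda$ of $\Sigma_t^{-1/2}\Sigma_{t+1}\Sigma_t^{-1/2}$ lies in $(0,1]$ and satisfies $1-\lambda\le-\log\lambda\le\iota_t$. So $\Sigma_t-\Sigma_{t+1}\preceq\iota_t\Sigma_t$, and therefore
\[
\Delta_t\le4\iota_t(\tau_t+D)+2D.
\]
Since $\Lambda\ge2\ell'D$, we get $r_t\le4\iota_t+1/\ell'$. By \eqref{eq:info}, the claim \eqref{eq:window} holds with
\[
\Psi_u(\ell)=1+4m\log(1+J_0B).
\]

\subsection{Averaging over scales}
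Put $\eta'=\eta/(4\kappa)$, $i_*=\lceil m/\eta'\rceil$ and $\ell_0=1$. For $i=0,\dots,i_*-1$, first use \eqref{eq:tight} to choose $\gamma_i>0$ with
\begin{equation}\label{eq:bad}
\sup_u\Pr\{\Psi_u(\ell_i)>\gamma_i\}\le\frac\eta2\,e^{-\kappa(\ell_i+1)}.
\end{equation}
Then choose an integer $\ell_{i+1}>\ell_i$ with $\ell_i+\gamma_i\le\eta'\ell_{i+1}$. Finally, put $\ell_*=\ell_{i_*}$ and
\[
\Lambda=\max\{\ell_*,2\ell_*D_{\ell_*}\},\qquad Z_{u,i}=\mathbf 1\{\Psi_u(\ell_i)>\gamma_i\}.
\]

Fix $u$. The spaces $W_S(u,u+\ell_i)$ decrease in $i$, so they change at most $m$ times. Suppose that there is no change from $i$ to $i+1$ and that $Z_{u,i}=0$. Then \eqref{eq:window} shows that the average of $r_t$ over $[u,u+\ell_{i+1})$ is at most $(\ell_i+\gamma_i)/\ell_{i+1}\le\eta'$. In every other case this average is at most one. Hence
\[
\frac1{i_*}\sum_{i=0}^{i_*-1}\frac1{\ell_{i+1}}\sum_{t=u}^{u+\ell_{i+1}-1}r_t\le2\eta'+\frac1{i_*}\sum_{i=0}^{i_*-1}Z_{u,i}.
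\]
Sum this over $t_1\le u<t_2$. On the left, every $r_t$ with $t_1+\ell_*\le t<t_2$ receives total weight one. With $L=t_2-t_1$, we obtain
\begin{equation}\label{eq:path}
\kappa\sum_{t=t_1}^{t_2-1}r_t\le\kappa\Lambda+\frac{\eta L}2+\frac1{i_*}\sum_{i=0}^{i_*-1}\kappa\sum_{u=t_1}^{t_2-1}Z_{u,i}.
\end{equation}

Fix $i$ and let $d=\ell_i+1$. The variables $Z_{u,i}$ with $u$ in one residue class modulo $d$ are independent. H\"older's inequality over the $d$ classes and \eqref{eq:bad} give
\begin{align*}
\E\exp\Big(\kappa\sum_{u=t_1}^{t_2-1}Z_{u,i}\Big)&\le\prod_{u=t_1}^{t_2-1}\big(1+e^{\kappa d}\Pr\{Z_{u,i}=1\}\big)^{1/d}\\
&\le e^{\eta L/2}.
\end{align*}
Exponentiating \eqref{eq:path} and applying Jensen's inequality to the average over $i$ proves the lemma.

\section{Proof of Lemma~\ref{lem:zeros}}\label{ap:zeros}
Szemer\'edi's theorem \cite{szemeredi} states the following. For every $\delta'>0$ and every integer $m'$, if $L$ is large enough, each subset of $\{0,\dots,L-1\}$ with at least $\delta'L$ elements contains an arithmetic progression of length $m'$.

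Let $z_i=g^\top A^{pi}v$. Discard the indices below $m$ and apply the theorem with $\delta'=\delta/2$ and $m'=m+1$. For large $L$, we find $i_0\ge m$ and $d\ge1$ such that $z_{i_0+dl}=0$ for $l=0,\dots,m$. The Cayley--Hamilton theorem for $A^{pd}$ extends this to all $l\ge0$.

For $i\ge m$, the Jordan form gives $z_i=\sum_\mu\pi_\mu(i)\mu^i$. The sum is over the distinct nonzero eigenvalues $\mu$ of $A^p$, and the $\pi_\mu$ are polynomials. Hence
\[
\sum_\mu\mu^{i_0}\pi_\mu(i_0+dl)\,(\mu^d)^l=0\qquad(l\ge0).
\]
By the choice of $p$, the numbers $\mu^d$ are distinct. Sequences of the form $l\mapsto l^e\lambda^l$, with distinct pairs $(e,\lambda)$ and $\lambda\ne0$, are linearly independent. So every $\pi_\mu$ vanishes, and $z_i=0$ for all $i\ge m$.

\begin{thebibliography}{99}
\bibitem{joshi} S.~Joshi and S.~Boyd, ``Sensor selection via convex optimization,'' \emph{IEEE Trans. Signal Process.}, vol.~57, no.~2, 2009.
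\bibitem{shamaiah} M.~Shamaiah, S.~Banerjee, and H.~Vikalo, ``Greedy sensor selection: Leveraging submodularity,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2010.
\bibitem{hashemi} A.~Hashemi, M.~Ghasemi, H.~Vikalo, and U.~Topcu, ``A randomized greedy algorithm for near-optimal sensor scheduling in large-scale sensor networks,'' arXiv:1709.08823, 2017.
\bibitem{hashemi2} A.~Hashemi, M.~Ghasemi, H.~Vikalo, and U.~Topcu, ``Randomized greedy sensor selection: Leveraging weak submodularity,'' arXiv:1807.08627, 2018.
\bibitem{lazier} B.~Mirzasoleiman, A.~Badanidiyuru, A.~Karbasi, J.~Vondr\'ak, and A.~Krause, ``Lazier than lazy greedy,'' in \emph{Proc. AAAI}, 2015.
\bibitem{sinopoli} B.~Sinopoli, L.~Schenato, M.~Franceschetti, K.~Poolla, M.~I. Jordan, and S.~S. Sastry, ``Kalman filtering with intermittent observations,'' \emph{IEEE Trans. Autom. Control}, vol.~49, no.~9, 2004.
\bibitem{mo} Y.~Mo and B.~Sinopoli, ``Kalman filtering with intermittent observations: Tail distribution and critical value,'' \emph{IEEE Trans. Autom. Control}, vol.~57, no.~3, 2012.
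\bibitem{park} S.~Y. Park and A.~Sahai, ``Intermittent Kalman filtering: Eigenvalue cycles and nonuniform sampling,'' in \emph{Proc. American Control Conf.}, 2011.
\bibitem{marelli} D.~Marelli, T.~Sui, E.~R. Rohr, and M.~Fu, ``Stability of Kalman filtering with a random measurement equation: Application to sensor scheduling with intermittent observations,'' arXiv:1806.08098, 2018.
\bibitem{gupta} V.~Gupta, T.~H. Chung, B.~Hassibi, and R.~M. Murray, ``On a stochastic sensor selection algorithm with applications in sensor scheduling and sensor coverage,'' \emph{Automatica}, vol.~42, no.~2, 2006.
\bibitem{calle} C.~I. Calle and S.~D. Bopardikar, ``Probabilistic performance bounds for randomized sensor selection in Kalman filtering,'' arXiv:2103.11182, 2021.
\bibitem{jawaid} S.~T. Jawaid and S.~L. Smith, ``A complete algorithm for the infinite horizon sensor scheduling problem,'' in \emph{Proc. American Control Conf.}, 2014.
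\bibitem{jawaid2} S.~T. Jawaid and S.~L. Smith, ``Submodularity and greedy algorithms in sensor scheduling for linear dynamical systems,'' \emph{Automatica}, vol.~61, 2015.
\bibitem{ye} L.~Ye, S.~Roy, and S.~Sundaram, ``On the complexity and approximability of optimal sensor selection for Kalman filtering,'' arXiv:1711.01920, 2017.
\bibitem{datko} R.~Datko, ``Uniform asymptotic stability of evolutionary processes in a Banach space,'' \emph{SIAM J. Math. Anal.}, vol.~3, 1972.
\bibitem{szemeredi} E.~Szemer\'edi, ``On sets of integers containing no $k$ elements in arithmetic progression,'' \emph{Acta Arith.}, vol.~27, 1975.
\end{thebibliography}
\end{document}
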